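\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\exn}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ep}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{exam}{Example}
\newtheorem{rema}{Remark}

\begin{document}

\title{On the entropy of synaptic weights in stationary stochastic neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks of non-linear Poisson neurons whose synapses take finitely many values and follow the deterministic spike-timing dependent plasticity rule of Borovkov, Decrouez and Gilson. We ask how much information the stationary weight matrix contains. The rule is common to all plastic synapses, and the activation functions and source rates lie between fixed positive constants. For $N$ neurons, each joined by plastic synapses to $d$ others, we prove that the entropy of the weights is of order $N\ln^2 d$ for large $d$, although there are of order $Nd$ synapses. The bounds are uniform in the strengths of the connections and allow refractory periods. We find the exact asymptotics as $d\to\infty$ in two settings. The first concerns synapses from $o(N)$ Poisson sources of a common rate, with arbitrary coupling between the neurons. If the refractory period is at least twice the learning window, the constant then depends only on the source rate and the learning rule. The second concerns the recurrent synapses of regular networks without refractoriness in the weak coupling limit. There the constant is given by Lyapunov exponents, and the mutual information between the weights at two times follows a piecewise quadratic curve on the time scale $\ln d$. For symmetric binary synapses, these constants are found in closed form.
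\end{abstract}

{\small\textit{Keywords:} Neural networks, non-linear Poisson neuron, spike-timing dependent plasticity, stationary distribution, entropy.}

\section{Introduction}

A neuron communicates with thousands of others through synapses, and the strengths of these synapses are believed to hold much of what a nervous system has learnt. The strengths change with activity. Under spike-timing dependent plasticity (STDP), a synapse is reinforced when the receiving neuron fires shortly after the sending one, and is weakened when the order is reversed. It is tempting to estimate the information held by a network by multiplying the number of synapses by the number of bits in each. However, all the synapses of a neuron are modified by the same spike train, so they are dependent.

Borovkov, Decrouez and Gilson~\cite{BDG} introduced a Markov model in which this dependence can be studied. Their Model~II consists of non-linear Poisson neurons with bounded memory, joined by synapses that take finitely many values and obey an STDP rule. They established its ergodicity and studied the spike marginal of the stationary distribution. The present paper concerns the other marginal. What is the entropy of the stationary weight matrix?

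For $N$ neurons with $d$ partners each, the answer is of order $N\ln^2 d$. The reason is as follows. A spike fired $s$ time units ago still matters to about $de^{-\kappa s}$ synapses, for some $\kappa>0$. Each of them has compared its time with that of a spike of another neuron. Together, the comparisons locate it to within about $1/(de^{-\kappa s})$, which is worth $\ln d-\kappa s$ units of entropy. Summing over the recent spikes gives a multiple of $\ln^2 d$.

There is a large literature on the memory of bounded synapses. Amit and Fusi~\cite{AF} showed that, at a fixed learning rate, the lifetime of a memory is logarithmic in the number of synapses; see also~\cite{FA,BF}. Their mechanism accounts for one of our two logarithms. Barrett and van Rossum~\cite{BvR} computed the information per discrete synapse from the signal-to-noise ratio of a read-out, and Fan and Mysore~\cite{FM} studied the information held by ensembles of Hebbian connections. These works deal with patterns imposed on a network. For stochastic models in which STDP is driven by the neurons' own spikes we refer to~\cite{RV} and to the mean-field analysis in~\cite{HTV}. To our knowledge, the joint entropy of the weights has not been determined in such a model.

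The closest mathematical results concern random graphs whose edges are deterministic functions of independent vertex labels. The weights have this form when the neurons do not interact, the labels being the spike trains. Such graphs have entropy $o(N^2)$ \cite{Al,Ja}. Hatami and Norine~\cite{HN} showed that no better bound holds in general, and obtained the bound $O(N\ln N)$ for a restricted class by discretising the labels. Our upper bounds use that idea too. Here, however, the labels are dependent, the weights act back on them, and we also need matching lower bounds.

Section~\ref{secMod} describes the model. In Section~\ref{secOrd} we find the order of the entropy, for arbitrary coupling, when the activation functions lie between fixed positive constants. In Section~\ref{secSum} we express the entropy asymptotically as a sum over spikes. This is done for synapses from $o(N)$ Poisson sources onto arbitrarily coupled neurons, and for recurrent synapses under weak coupling without refractoriness.

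Section~\ref{secComp} evaluates the sum, assuming a long refractory period in the first of these settings, and derives a forgetting curve in the second. For the recurrent synapses of strongly coupled networks we obtain the order of the entropy, but not the constant.

\section{Network dynamics and its construction from Poisson fields}
\label{secMod}

The network has $M$ external sources and $N$ neurons. We call them \emph{units} and put $n:=M+N$. Source $k$ fires according to a Poisson process of rate $\hat\rho_k$. Neuron $i$ fires at time $s$ with intensity
\[
\varsigma_i\Bigl(v_i+\sum_j w_{ij}(s-)\sum_{y<s}\epsilon_{ij}(s-y)\Bigr)\,r(s-T_i(s)).
\]
Here $j$ runs over the units, $y$ runs over the spike times of $j$, and $T_i(s)$ is the last spike time of $i$ before $s$. The kernels $\epsilon_{ij}$ vanish outside $[0,\Theta]$. The refractory function $r$ takes values in $[0,1]$ and equals one on $[\Theta,\infty)$. We assume throughout that
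\begin{equation}\label{rates}
0<\lambda\le \hat\rho_k\le\Lambda,\qquad \lambda\le\varsigma_i(\cdot)\le\Lambda<\infty .
\end{equation}

Each weight is either constant or plastic. A plastic synapse $e=(i,j)$ leads from a unit $j$ to a neuron $i\ne j$. It has a \emph{level} $W_e\in\{1,\dots,L\}$, where $L\ge2$, and its weight is $w_{ij}=g_e(W_e)$, where $g_e(1)<\dots<g_e(L)$. The learning rule is that of~\cite{BDG}, with thresholds common to all synapses:
\[
u(m,m+1)<\dots<u(m,L+1)=0=u(m,1)<\dots<u(m,m),\quad m\le L.
\]
When $i$ or $j$ fires, let $\Delta$ be the latest spike time of $j$ minus that of $i$, the current spike included. The level changes from $m$ to $m'\ne m$ if
\begin{equation}\label{rule}
u(m,m')<\Delta\le u(m,m'+1),
\end{equation}
and it is unchanged if there is no such $m'$.

Let $U$ be the set of all the numbers $\pm u(m,m')$. Its largest element $\delta<\Theta$ is the \emph{learning window}: nothing happens if $|\Delta|>\delta$. Let $\delta_0$ be its smallest positive element. Whatever the old level,
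\begin{equation}\label{reset}
\text{the new level is $L$ if $-\delta_0<\Delta<0$, and is $1$ if $0<\Delta<\delta_0$.}
\end{equation}

The levels and the ages of the spikes fired in the last $\Theta$ time units form a Markov process $Z^*$. By Theorem~1 of~\cite{BDG} it has a unique stationary distribution $\pi$, and we always work in the stationary regime. We choose a set $\cE$ of plastic synapses, possibly all of them, and put
\[
W(s):=(W_e(s))_{e\in\cE},\qquad W:=W(0).
\]
Two units are \emph{partners} if a synapse from $\cE$ joins them. We write $H$ for Shannon entropy, with natural logarithms.

The parameters $\lambda,\Lambda,\Theta$ and the learning rule are fixed. Everything else may depend on a parameter $d$, which is assumed large. For a fixed $\tau>0$, set
\[
t:=\tau\ln d,\qquad \cT:=(-\delta,t].
\]
The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change from line to line.

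We use the Poisson embedding of~\cite{BM}, as in Section~4 of~\cite{BDG}. Start the network from $\pi$ at time $-\Theta$, and give each unit an independent Poisson field of unit intensity on $\R\times(0,\Lambda]$. The second coordinate of an atom is its \emph{mark}. A unit fires at the time of an atom if the mark does not exceed its current intensity. The atom times of unit $i$ form a Poisson process $\Pi_i$ of rate $\Lambda$. Call an atom \emph{isolated} if its mark is at most $\lambda$ and the same field has no other atom within $2\Theta$ time units. An isolated atom at a positive time is always a spike.

A \emph{train} is a finite subset of $\cT$, and $X_i\subset\Pi_i$ is the train fired by unit $i$. The level of a synapse at time $t$ is a function $F(m;\xi,Y)$ of its level $m$ at time $0$ and the trains $\xi,Y$ at its two ends. By \eqref{rule}, it depends on the trains only through the signs of
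\begin{equation}\label{signs}
x,\quad y,\quad y-x-u\qquad(x\in\xi,\ y\in Y,\ u\in U).
\end{equation}
For the random trains used below, these numbers are a.s.\ non-zero.

\section{The order of magnitude of the entropy}
\label{secOrd}

Our first result places no restriction on the sizes or signs of the weights, or on the shapes of the kernels.

\begin{thm}\label{Thm_ord}
There are positive constants $c,C,d_0$, depending only on $\lambda,\Lambda,\Theta$ and the learning rule, such that the following holds for $d\ge d_0$.

{\rm(i)} If $|\cE|\le nd$, then $H(W)\le Cn\ln^2d$.

{\rm(ii)} If at least half of the units have $d$ or more partners, then $H(W)\ge cn\ln^2d$.
\end{thm}

In particular, the $N(N-1)$ plastic weights of a fully connected network without sources have entropy of order $N\ln^2N$.

\begin{rema}{\em
The upper bound is not due to a small support. Choose one synapse for each pair of partners, and let the pairs fire one after another, separated by silences. By \eqref{reset}, the chosen levels can be set to $1$ or $L$ at will, so $W$ takes at least $2^{|\cE|/2}$ values with positive probability. Yet in case (i), Markov's inequality for $-\ln\pr(W=w)$ at $w=W$ shows that at most $\exp\{Cn\ep^{-1}\ln^2d\}$ values carry mass at least $1-\ep$.
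}\end{rema}

We first prove two lemmas that will also be used in the next section. Suppose that some rule assigns an integer $k(x)\ge0$ to each spike $x$ of a train. The \emph{record} $R$ of the train lists, in chronological order, the integers $k=k(x)$ and the intervals $(le^{-k},(l+1)e^{-k}]$, $l\in\mathbb Z$, containing the spikes. Then
\begin{equation}\label{rec}
H(R)\le\exn\sum_x\bigl[k(x)+2\ln(k(x)+2)+\ln(t+\delta+2)\bigr]+\ln3 .
\end{equation}
Indeed, give each possible entry the mass $e^{-k}(k+2)^{-2}(t+\delta+2)^{-1}$. These masses add up to less than $2/3$. The product masses of all finite lists therefore add up to at most $3$, and \eqref{rec} follows from Gibbs' inequality.

Let $R_i$ be a record of $X_i$. Let $\widetilde X_i$ be a train with the same record, chosen using only $R_i$ and randomness independent of the network. Call $(i,j)\in\cE$ \emph{faulty} if $F(m;X_i,X_j)\ne F(m;\widetilde X_i,\widetilde X_j)$ for some $m$, and let $\cN$ be the number of faulty synapses.

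\begin{lem}\label{Lem_up}
One has
\[
H(W(t)\,|\,W(0))\le\sum_iH(R_i)+\ln(Ld)\,\exn\cN+C|\cE|/d .
\]
There is a constant $\tau_0$ such that, for $\tau\ge\tau_0$, the same bound holds for $H(W)$.
\end{lem}

\begin{proof}
Given the records, guess $W_e(t)$ to be $F(W_e(0);\widetilde X_i,\widetilde X_j)$, and let $p_e$ be the probability of error. The binary entropy of $p_e$ is at most $p_e\ln d+\ln(1+1/d)$. By Fano's inequality, the entropy of $W_e(t)$ given the guess is thus at most $p_e\ln(Ld)+1/d$. Summing over $e$ proves the first claim.

For the second, use the guess $F(1;\widetilde X_i,\widetilde X_j)$. Cut $(0,t]$ into blocks of length $3\Theta$. In each complete block, independently and with probability at least $c$, the fields of $i$ and $j$ have exactly one atom each, both in the middle third, less than $\delta_0$ apart, and with marks at most $\lambda$. Both atoms are then spikes, and $F(m;X_i,X_j)$ does not depend on $m$, by \eqref{reset}. For large $\tau$, the probability that no block has this property is at most $d^{-2}$. Hence $p_e\le\pr(e\text{ is faulty})+d^{-2}$, and the claim follows since $H(W(t))=H(W)$.
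\end{proof}

The \emph{critical points} of a train $\xi$ are the points $x+u$, with $x\in\xi$ and $u\in U$, together with $-\delta$, $0$ and $t$. Let $\sigma(\xi)$ be the least distance between two of them, or $1$ if that is smaller. Counting the expected number of close pairs gives
\begin{equation}\label{sep}
\pr(\sigma(\Pi_i\cap\cT)<s)\le Ct^2s,\qquad s>0,
\end{equation}
and $\sigma$ can only increase when spikes are removed. Set
\[
k_0(\xi):=\lceil\ln(t/\sigma(\xi))\rceil,\qquad h(\xi):=e^{-k_0(\xi)}\le\sigma(\xi)/t .
\]
The record with $k(x)\equiv k_0(\xi)$ is the \emph{coarse record}. Trains with the same coarse record have their critical points in the same order. By \eqref{sep} and the Cauchy--Schwarz inequality,
\begin{equation}\label{coarse}
\exn\bigl[|X_i|\,k_0(X_i)\bigr]\le Ct\ln t ,
\end{equation}
so the coarse record of $X_i$ has entropy at most $Ct\ln t$.

Let $\cJ$ be a set of units. Keep $W(0)$ and the trains of the units in $\cJ$ fixed. Consider all replacements of the other trains that preserve their coarse records and lead to the same $W(t)$. A spike $x>0$ of a unit outside $\cJ$ is \emph{pinned to within} $\ell$ if no such replacement moves it by more than $\ell$. Every such spike is pinned to within $1$.

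\begin{lem}\label{Lem_low}
Suppose that each spike $x\in(0,t]$ of each unit outside $\cJ$ is pinned to within a random amount $\ell(x)\in(0,1]$. Then
\[
H(W(t)\,|\,W(0))\ge\exn\sum_x\ln\frac1{\ell(x)}-Cnt\ln t .
\]
\end{lem}

\begin{proof}
Let $Q$ be the law under which $Z^*(0)\sim\pi$ and, independently of it, the units fire on $(0,t]$ as independent Poisson processes of rate $\Lambda$. Denoting the true intensities by $\lambda_i(s)\le\Lambda$, the true law has density
\[
\prod_i\Bigl(\prod_{x\in X_i,\,x>0}\frac{\lambda_i(x)}{\Lambda}\Bigr)\exp\Bigl\{\int_0^t(\Lambda-\lambda_i(s))\,ds\Bigr\}\le e^{n\Lambda t}
\]
with respect to $Q$; cf.\ the proof of Theorem~2 in~\cite{BDG}.

Let $\zeta$ consist of $Z^*(0)$ and the trains of the units in $\cJ$. Let $R$ consist of $W(t)$ and the coarse records of the other units. Write $p(\cdot\,|\,W(0))$ for the true conditional mass function of $R$ given $W(0)$, and $Q(\cdot\,|\,\zeta)$ for its conditional mass function given $\zeta$ under $Q$. By Jensen's inequality,
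\[
\exn\ln\frac{p(R\,|\,W(0))}{Q(R\,|\,\zeta)}
\le n\Lambda t+\ln\exn_Q\frac{p(R\,|\,W(0))}{Q(R\,|\,\zeta)}\le n\Lambda t .
\]
The definition of pinning gives $Q(R\,|\,\zeta)\le\prod_x2\Lambda\ell(x)$. Therefore
\[
H(R\,|\,W(0))\ge\exn\sum_x\ln(1/\ell(x))-Cnt .
\]
It remains to subtract the entropies of the coarse records.
\end{proof}

By averaging, the lemma also holds for a random set $\cJ$ independent of the network.

\begin{proof}[Proof of Theorem~\ref{Thm_ord}]
(i) Take $\tau=\tau_0$ and $k(x)\equiv\lceil2\ln d\rceil$. By \eqref{rec}, $H(R_i)\le C\ln^2d$. In view of \eqref{signs}, the synapse $(i,j)$ can be faulty only if
\begin{equation}\label{near}
|y-x-u|\le2d^{-2}\quad\text{for some }x\in\Pi_i\cap\cT,\ y\in\Pi_j,\ u\in U.
\end{equation}
The fields are independent, so this has probability at most $Ctd^{-2}$. Now apply Lemma~\ref{Lem_up}.

(ii) Take $\tau=1/(4\Lambda)$ and $\ell=d^{-1/2}$. Put each unit into $\cJ$ independently with probability $1/2$. Consider a unit $i\notin\cJ$ with at least $d$ partners, and condition on its field. Let $x\in(\Theta,t-\Theta)$ be an isolated atom of that field.

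Call a partner $j\in\cJ$ a \emph{left witness} if its field has exactly one atom over $(-\Theta,t]$, with mark at most $\lambda$ and time $y\in(x-\ell,x)$. Define \emph{right witnesses} using $(x,x+\ell)$. Each partner is a witness of a given kind with probability
\[
\tfrac12\lambda\ell e^{-\Lambda(t+\Theta)}=cd^{-3/4},
\]
independently of the other partners. So both kinds exist with probability $1-o(1)$.

A witness fires at $y$ and at no other time in $\cT$. Replace $X_i$ by a train with the same coarse record, so that $x$ moves to some $x'$. Spikes move by at most $1/t$. Hence $|x'-y|<\delta_0$, while the other spikes of $i$ stay more than $\delta$ away from $y$. By \eqref{reset}, the final level of the synapse is $1$ or $L$ according to the order of $x'$ and $y$. Thus $x$ is pinned to within $\ell$ if it has witnesses of both kinds.

The expected number of isolated atoms of $i$ in $(\Theta,t-\Theta)$ is at least $ct$. Lemma~\ref{Lem_low} now gives
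\[
H(W)\ge H(W(t)\,|\,W(0))\ge cnt\ln d-Cnt\ln t ,
\]
which proves the theorem.
\end{proof}

\section{Approximation of the entropy by a sum over spikes}
\label{secSum}

We now find how much each spike contributes to the entropy. Fix $\rho>0$ and let $d\to\infty$ along a sequence of networks of one of the following types.

\smallskip
{\bf Setting A} (afferent synapses). All sources have rate $\rho$, and $M=o(N)$. The set $\cE$ consists of synapses from sources, and each neuron receives exactly $d$ of them. The connections between neurons are arbitrary and may be plastic too.

\smallskip
{\bf Setting B} (recurrent synapses). There are no sources and $r\equiv1$. Each neuron has exactly $d$ incoming and $d$ outgoing synapses in $\cE$. The activation functions take values in $[\rho-\eta,\rho+\eta]$, where $\eta\to0$, however slowly.

\smallskip
We put $\eta:=0$ in Setting~A. Widening the bounds in \eqref{rates} if necessary, we assume that $\lambda<\rho<\Lambda$. Denote by $P_\rho$ the law of a Poisson train of rate $\rho$.

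Fix a train $\xi$ with $\sigma(\xi)>0$, and fix its \emph{side}, that is, whether it is the post-synaptic or the pre-synaptic train. The critical points of $\xi$ cut $\cT$ into \emph{cells}. The gaps longer than $2\delta$ cut $\xi$ into \emph{bursts}. The \emph{span} of a burst $B$ is the interval $(\min B-\delta,\max B+\delta)$. Spans are disjoint, and the level can change only during a span.

For a partner train $Y$, let $\Phi_B$ be the map on levels produced by the updates in the part of the span of $B$ that lies in $(0,t]$. Let $\Psi_B$ be the composition of the maps of all later bursts. The map $\Phi_B$ depends only on the order of the critical points and on the numbers of spikes of $Y$ in the cells of the span. In particular, the maps of different bursts are independent under $P_\rho$.

A burst and its spikes are \emph{inner} if the span lies in $(0,t)$. For an inner spike $x\in B$, let $D(x)$ be the set of pairs $\{a,b\}$ of distinct levels with the following property. For some $m$, $Y$ and $u\in U$, moving one spike of $Y$ across $x+u$, from one adjacent cell to the other, changes $\Phi_B(m)$ from $a$ to $b$. Set
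\begin{equation}\label{q}
q(x,\xi):=\max_{\{a,b\}\in D(x)}P_\rho\bigl(\Psi_B(a)\ne\Psi_B(b)\bigr),\qquad\max\emptyset:=0 .
\end{equation}
This is the chance that a difference caused by the timing of $x$ survives until time $t$. In Setting~A we use the post-synaptic side in \eqref{q}. In Setting~B we take the maximum over both sides. For neuron $i$, put
\[
\cH_i:=\exn\sum_{\text{inner }x\in X_i}\ln^+\bigl(d\,q(x,X_i)\bigr).
\]

\begin{thm}\label{Thm_sum}
In Settings A and B, for every fixed $\tau>0$ and $t=\tau\ln d$,
\[
H(W(t)\,|\,W(0))=\sum_{i\le N}\cH_i+o(N\ln^2d).
\]
If $\tau\ge\tau_0$, the same formula holds for $H(W)$.
\end{thm}

The difficulty is that $X_i$ depends on the trains of its partners. We will therefore prove estimates that hold for all subsets of $\Pi_i\cap\cT$ at once. Choose $K$ so that $\pr(|\Pi_i\cap\cT|>Kt)\le d^{-3}$. Outside that event, the number of subsets is bounded by a power of $d$.

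Let $j$ be a source in Setting~A or a neuron in Setting~B. Call a train \emph{admissible} for $j$ if it contains all the atoms of $j$ over $\cT$ with marks at most $\rho-\eta$, and only atoms with marks at most $\rho+\eta$. The actual train $X_j$ is admissible. The family of admissible trains depends only on the field of $j$.

\begin{lem}\label{Lem_adm}
Uniformly over measurable sets $\cA$ of trains,
\begin{align*}
\pr(\text{some admissible train is in }\cA)&\le d^{o(1)}P_\rho(\cA)+d^{-3},\\
\pr(\text{all admissible trains are in }\cA)&\ge d^{-o(1)}\bigl(P_\rho(\cA)-d^{-3}\bigr).
\end{align*}
\end{lem}

\begin{proof}
Let $\cA'$ consist of the trains in $\cA$ with at most $Kt$ spikes. On $\cA'$,
\[
\frac{dP_{\rho\pm\eta}}{dP_\rho}(Y)=(1\pm\eta/\rho)^{|Y|}e^{\mp\eta|\cT|}=e^{O(\eta t)}=d^{o(1)}.
\]
By the Mecke formula~\cite[Ch.~4]{LP}, the expected number of admissible trains in $\cA'$ is $e^{2\eta|\cT|}P_{\rho+\eta}(\cA')$. This gives the first bound. For the second, require that no mark falls in $(\rho-\eta,\rho+\eta]$. The probability in question is then seen to be at least $e^{-2\eta|\cT|}P_{\rho-\eta}(\cA')$.
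\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_sum}]
Fix $\ep\in(0,1/10)$. We will prove both bounds with an error of at most $(C\ep+o(1))N\ln^2d$, where $C$ does not depend on $\ep$.

\smallskip
\emph{Upper bound.} Record the sources with $k(x)\equiv\lceil2\ln d\rceil$. Record a train $\xi$ of a neuron with
\[
k(x):=k_0(\xi)+\bigl\lceil\ln^+(d\,q(x,\xi))+3\ep\ln d\bigr\rceil ,
\]
where, in this part of the proof, $q:=1$ for spikes that are not inner. Such spikes belong to the bursts of $\Pi_i$ whose spans contain $0$ or $t$, so their expected number is $O(1)$. By \eqref{rec} and \eqref{coarse}, the entropies of all the records add up to at most
\begin{equation}\label{cost}
\sum_{i\le N}\cH_i+C\ep N\ln^2d+O(Nt\ln t+M\ln^2d).
\end{equation}

For each unit $j$ and each record of positive $P_\rho$-probability, draw an independent train from $P_\rho$ conditioned on that record. Let $S_j(Y)$ be the train drawn for the record of $Y$, and put $\widetilde X_j:=S_j(X_j)$. This is a.s.\ defined for every subset of $\Pi_j\cap\cT$. If $Y\sim P_\rho$ is independent of the draws, then $S_j(Y)\sim P_\rho$ as well.

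For a train $\xi$ of a neuron and a given side, let $\cA(\xi)$ be the set of trains $Y$ for which some spike $x\in\xi$ satisfies both of the following conditions:
\begin{itemize}
\item[(a)] $Y$ has a spike within $e^{-k(x)}$ of a point $x+u$, $u\in U$;
\item[(b)] either $x$ is not inner, or $\Psi_B(a)\ne\Psi_B(b)$ for some $\{a,b\}\in D(x)$, where $B$ is the burst of $x$.
\end{itemize}
The intervals in (a) do not meet the spans of later bursts, since $e^{-k(x)}\le\sigma(\xi)/t$. So (a) and (b) are independent under $P_\rho$, and
\begin{equation}\label{PA}
P_\rho(\cA(\xi))\le C\sum_{x\in\xi}e^{-k(x)}q(x,\xi)\le C|\xi|\,d^{-1-3\ep}.
\end{equation}

Suppose that $Y\notin\cA(\xi)$, that $\xi'$ has the same record as $\xi$, and that $Y$ avoids the critical points of both. We claim that
\begin{equation}\label{same}
F(m;\xi',Y)=F(m;\xi,Y)\quad\text{for all }m.
\end{equation}
The critical points of $\xi$ and $\xi'$ are in the same order. Replacing $\xi$ by $\xi'$ therefore has the same effect as keeping $\xi$ and moving across $x+u$ each spike of $Y$ that lies between $x+u$ and $x'+u$. Make these moves one at a time, in increasing order of $x+u$. A move across $x+u$, with $x\in B$, affects only $\Phi_B$, and the later maps are still the original ones. Since (a) holds for this $x$, (b) fails. So the move can change the level at the end of the span only within a pair from $D(x)$, and $\Psi_B$ merges that pair. This proves \eqref{same}.

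For a synapse $(i,j)$, make the replacements
\[
(X_i,X_j)\ \to\ (X_i,\widetilde X_j)\ \to\ (\widetilde X_i,\widetilde X_j).
\]
By \eqref{same}, the second can change $F$ only if $\widetilde X_j\in\cA(X_i)$. In Setting~B, the first can change $F$ only if $X_i\in\cA(X_j)$, with the pre-synaptic side. In Setting~A, the first can change $F$ only on the event \eqref{near}, which contributes $O(Nt/d)$ to $\exn\cN$. So it suffices to count, for each neuron $i$ and each relevant side, the partners $j$ for which $X_j$ or $\widetilde X_j$ lies in $\cA(X_i)$.

Condition on the field of $i$, and suppose that $|\Pi_i\cap\cT|\le Kt$. The opposite event contributes at most $d^{-2}$ to the expected count. For a fixed $\xi\subset\Pi_i\cap\cT$, let $\cN(\xi)$ be the number of the $d$ partners $j$ that have an admissible train $Y$ with $Y\in\cA(\xi)$ or $S_j(Y)\in\cA(\xi)$. The actual count is at most $\max_\xi\cN(\xi)$.

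The variable $\cN(\xi)$ is a sum of $d$ independent indicators. Apply Lemma~\ref{Lem_adm} given $S_j$, average over $S_j$, and use \eqref{PA}. This shows that each indicator has mean at most $d^{-1-2\ep}$. Hence $\exn\,d^{\ep\cN(\xi)}\le(1+d^{-1-\ep})^d\le e$, and by Jensen's inequality
\[
\exn\max_\xi\cN(\xi)\le\frac{\ln\sum_\xi\exn\,d^{\ep\cN(\xi)}}{\ep\ln d}
\le\frac{Kt\ln2+1}{\ep\ln d}\le\frac C\ep .
\]
Thus $\exn\cN\le CN/\ep$. Lemma~\ref{Lem_up} and \eqref{cost} give the upper bound for $H(W(t)\,|\,W(0))$, and for $H(W)$ when $\tau\ge\tau_0$.

\smallskip
\emph{Lower bound.} Put each unit into $\cJ$ independently with probability $\ep$. Condition on the field of neuron $i$. Consider any $\xi\subset\Pi_i\cap\cT$ that contains the isolated atoms in $(0,t]$, and any inner spike $x$ of $\xi$ with $q:=q(x,\xi)\ge d^{5\ep-1}$. Put
\[
\ell:=d^{4\ep-1}/q\le d^{-\ep}.
\]
We will construct witnesses that pin $x$ to within $\ell$.

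Let $B$ be the burst of $x$, and take a side and a pair $\{a,b\}$ attaining the maximum in \eqref{q}. After naming $a$ and $b$ suitably, there are $m$, $u$ and spike counts for the cells in the span of $B$ with the following property. One further spike just to the left of $x+u$ gives $\Phi_B(m)=a$, while one just to the right gives $\Phi_B(m)=b$. We make these choices by a fixed convention that depends only on the side, the pair, the rank of $x$ in $B$ and the order of the critical points of $B$.

Next we arrange for the level before $B$ to be $m$. Let $x_0$ be the last isolated atom before $x$, and suppose that $x_0>\Theta$. Then $\{x_0\}$ is an inner burst. By \eqref{reset}, a partner spike just before $x_0$ sets the level to an extreme value, whatever it was earlier. By \eqref{rule}, at most one more partner spike, in a suitable cell after $x_0$, takes it from there to $m$. Let $\cY$ be the set of trains with these counts in the span of $\{x_0\}$, the chosen counts in the span of $B$, and no spikes in the spans in between.

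The probability $P_\rho(\cY)$ is positive. It is determined by the side, the pair, and the part of $\xi$ between $x_0$ and the first isolated atom after $x$. Given the field and $x$, there are finitely many possibilities for these. Let $p_*(x)>0$ be the least of the resulting probabilities. It is a translation invariant function of the field and its atom $x$, and it involves neither $d$ nor the network. By the Mecke formula, the expected number of atoms in $(0,t)$ with $p_*(x)<d^{-\ep}$ is $o(t)$.

Discard those atoms, and also the atoms with $x_0\le\Theta$, whose expected number is $O(1)$. Discard all the atoms of $i$ if $|\Pi_i\cap\cT|>Kt$ or $h(\Pi_i\cap\cT)<d^{-\ep}$. By \eqref{sep}, this event has probability $o(1)$. In all, $o(t)$ atoms are discarded on average. For the remaining ones,
\[
P_\rho(\cY)\ge d^{-\ep},\qquad \ell\le h:=h(\xi).
\]

Let $\cY_0$ consist of the trains in $\cY$ for which $\Psi_B(a)\ne\Psi_B(b)$ and no spike is within $h$ of a critical point. Membership of $\cY$ and the condition on $\Psi_B$ are independent, and both depend only on the cell counts. Every cell has length at least $th$. Given counts with total at most $Kt$, the last condition therefore has probability at least $(1-2/t)^{Kt}\ge c$. Hence
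\[
P_\rho(\cY_0)\ge c\,(d^{-\ep}q-d^{-3}).
\]
Let $\cY_-$ and $\cY_+$ be obtained from $\cY_0$ by adding one spike in $(x+u-\ell,x+u)$ and in $(x+u,x+u+\ell)$, respectively. Trains from $\cY_0$ have no spikes in these intervals, so
\[
P_\rho(\cY_\pm)=\rho\ell P_\rho(\cY_0)\ge c\,d^{3\ep-1}.
\]

Among the $d$ partners for which $i$ is on the chosen side, call $j$ a left or right witness if $j\in\cJ$ and all its admissible trains lie in $\cY_-$ or $\cY_+$, respectively. By Lemma~\ref{Lem_adm}, each partner is a witness of a given kind with probability at least $d^{2\ep-1}$, independently of the others. The probability that some $(\xi,x)$ under consideration lacks a witness of some kind is thus at most
\[
2Kt\,2^{Kt}\exp\{-d^{2\ep}\}=o(1).
\]
On that event we again discard all the atoms of $i$.

Now take $\xi=X_i$ and suppose that $i\notin\cJ$. Replace $\xi$ by a train with the same coarse record, so that $x$ moves to $x'$. Every critical point moves by less than $h$. All the spikes of a witness, except perhaps the added one, therefore stay in their cells. If $x'<x-\ell$, the added spike of the left witness passes to the adjacent cell, and the final level of its synapse changes from $\Psi_B(a)$ to $\Psi_B(b)$. The right witness excludes $x'>x+\ell$ in the same way. So $x$ is pinned to within $\ell$, and
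\[
\ln(1/\ell)=\ln^+(dq)-4\ep\ln d .
\]
A spike with $q<d^{5\ep-1}$ contributes at most $5\ep\ln d$ to the sum defining $\cH_i$, and a discarded spike at most $\ln d$. Lemma~\ref{Lem_low} now yields
\[
H(W)\ge H(W(t)\,|\,W(0))\ge(1-\ep)\sum_{i\le N}\cH_i-(C\ep+o(1))N\ln^2d .
\]
Since $\cH_i\le C\ln^2d$ and $\ep$ is arbitrary, the theorem is proved.
\end{proof}

\section{Computing the entropy}
\label{secComp}

The probabilities in \eqref{q} are given by products of matrices. Consider a finite set of spikes on a given side, with all the points $x+u$ distinct. Let the partner be a Poisson process of rate $\rho$ on the whole line. The \emph{pair matrix} of the set is indexed by pairs of distinct levels. Its $(p,p')$ entry is the probability that the updates take the pair $p$ to the pair $p'$.

Pair matrices are substochastic and multiply over successive bursts. Write $\|\cdot\|$ for the largest row sum. If $G$ is the pair matrix of a non-empty set whose spans have total length $s$, then
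\begin{equation}\label{mat}
G(p,p)\ge e^{-\rho s},\qquad\|G\|\le e^{-\rho\delta_0}.
\end{equation}
The first bound comes from a partner that is silent in the spans. The second holds because, by \eqref{reset}, a partner spike less than $\delta_0$ before the first spike of the set merges all levels.

For afferent synapses with a long refractory period, the constant does not depend on the neurons' firing rates or on their coupling.

\begin{thm}\label{Thm_A}
In Setting~A, suppose that $2\delta<\Theta$ and $r(s)=0$ for $0<s\le2\delta$. Let $e^{-\gamma}$ be the spectral radius of the pair matrix of a single post-synaptic spike. Then $\rho\delta_0\le\gamma\le2\rho\delta$, and
\[
\frac{H(W)}{N\ln^2d}\to\frac1{2\gamma}.
\]
\end{thm}

For recurrent synapses, take a Poisson process of rate $\rho$ on $\R$ with a spike added at $0$. Let $q_s$ be the quantity \eqref{q} for the added spike, maximised over both sides, with final time $s$ and no initial cut-off. It is defined once $s$ is past the span of that spike's burst. We write $I(\cdot\,;\cdot)$ for mutual information.

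\begin{thm}\label{Thm_B}
The limit $\kappa:=-\lim_{s\to\infty}s^{-1}\ln q_s$ exists in probability. It takes finitely many values in $(0,\infty]$ and is finite with positive probability. In Setting~B, for every fixed $\tau>0$,
\[
\frac{H(W)}{N\ln^2d}\to\frac\rho2\,\exn\frac1\kappa,\qquad
\frac{I\bigl(W(0);W(\tau\ln d)\bigr)}{N\ln^2d}\to\frac\rho2\,\exn\frac{\bigl((1-\kappa\tau)^+\bigr)^2}{\kappa}.
\]
\end{thm}

\begin{exam}{\em
Let $L=2$ and $u(2,2)=-u(1,2)=\delta$. The two sides differ only by an exchange of the levels, so consider the post-synaptic one. If the partner is silent in the span of an inner burst $B$, then $\Phi_B$ is the identity. Otherwise $\Phi_B$ is constant. Its value is $2$ if the last partner spike in the span lies in $\bigcup_{x\in B}(x-\delta,x)$, and is $1$ if not.

It follows that $D(x)$ is empty exactly when both neighbours of $x$ in its train are less than $\delta$ away. For every other inner spike,
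\[
q(x,\xi)=\exp\bigl\{-\rho\times(\text{total length of the later spans up to time }t)\bigr\}.
\]
In Theorem~\ref{Thm_A} we get $\gamma=2\rho\delta$, so that
\[
H(W)\sim\frac{N\ln^2d}{4\rho\delta}.
\]

For Theorem~\ref{Thm_B}, put $z:=e^{-\rho\delta}$. The spans of a Poisson train cover a fraction $1-z^2$ of the line. Hence $\kappa=\rho(1-z^2)$ with probability $1-(1-z)^2$, and $\kappa=\infty$ otherwise. In Setting~B, therefore,
\[
H(W)\sim\frac{z(2-z)}{2(1-z^2)}\,N\ln^2d,\qquad
\frac{I\bigl(W(0);W(\tau\ln d)\bigr)}{H(W)}\to\Bigl(\bigl(1-\rho(1-z^2)\tau\bigr)^+\Bigr)^2 .
\]
The retained fraction of the information falls along a parabola, and reaches zero at time $\ln d/(\rho(1-z^2))$.
}\end{exam}

\begin{proof}[Proof of Theorem~\ref{Thm_A}]
Let $G$ be the pair matrix of one spike. The bounds for $\gamma$ follow from \eqref{mat}. By the refractory condition, every burst of $X_i$ is a single spike.

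Let $x$ be inner. As one partner spike moves from the left of $x-\delta$ up to $x$, the value $\Phi_{\{x\}}(1)$ runs through $1,2,\dots,L$. So $D(x)$ contains all the pairs $\{a,a+1\}$. A map that separates some pair of levels separates one of these. At most one non-inner spike follows $x$, and its map is the identity with probability at least $e^{-2\rho\delta}$. If $k$ inner spikes follow $x$, we conclude that
\[
L^{-1}e^{-2\rho\delta}\|G^k\|\le q(x,X_i)\le\|G^k\|=e^{-\gamma k+o(k)} .
\]
The isolated atoms in $(\Theta,t-\Theta)$ are inner spikes. If $\tau\ge\tau_0$ is large enough, there are more than $2\gamma^{-1}\ln d$ of them with probability $1-o(1)$. Hence, uniformly in $i$,
\[
\cH_i\sim\sum_{k\ge0}(\ln d-\gamma k)^+\sim\frac{\ln^2d}{2\gamma},
\]
and Theorem~\ref{Thm_sum} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_B}]
Take a Poisson field on $\R\times(0,\Lambda]$, and add an atom at time $0$ with mark at most $\rho-\eta$. Split the process $\Pi$ of all its atom times into bursts, and number those that follow the burst of $0$. Let $G_k$ be the pair matrix, on a fixed side, of the atoms with marks at most $\rho$ in the $k$th burst. These matrices are i.i.d. Let $G_k'$ be the corresponding matrices for an admissible train, defined now on the whole line. Then $G_k'=G_k$ unless the $k$th burst has a mark in $(\rho-\eta,\rho+\eta]$. Put $G_{j,l}:=G_{j+1}\cdots G_l$, and define $G'_{j,l}$ likewise.

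We first find the growth rates of the products $G_{0,k}$. For each pair $p$, the array $\ln G_{j,l}(p,p)$ is stationary and superadditive, and it is integrable by \eqref{mat}. By Kingman's theorem~\cite{Ki}, $k^{-1}\ln G_{0,k}(p,p)$ converges a.s.\ and in mean to a constant $\beta_p$. By \eqref{mat}, $-\infty<\beta_p<0$. Superadditivity also gives, a.s.\ and uniformly in $0\le j\le l\le k$,
\begin{equation}\label{loop}
\ln G_{j,l}(p,p)\le\ln G_{0,l}(p,p)-\ln G_{0,j}(p,p)=\beta_p(l-j)+o(k).
\end{equation}

Fix $p$. Let $\cC$ be the set of pairs $p'$ such that some pair matrix has a positive $(p,p')$ entry. It contains $p$, and no pair matrix leads out of it. Put $\beta(p):=\max_{p'\in\cC}\beta_{p'}$, and let $\|\cdot\|_\cC$ be the largest sum of a row indexed by $\cC$. This quantity is submultiplicative on pair matrices.

Expand a row sum of $G_{0,k}$ as a sum over paths. Cut each path at the last visit to its initial state, then at the last visit to the next state, and so on. This gives at most $L^2$ loops, joined by single steps of weight at most one. There are polynomially many choices of the cutting times and states. So \eqref{loop} implies
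\[
\limsup_k k^{-1}\ln\|G_{0,k}\|_\cC\le\beta(p)\quad\text{a.s.}
\]
By Fatou's lemma, the same bound holds for the expectations.

Next we show that admissible trains have the same growth rate. Let $p'\in\cC$ attain $\beta(p)$, and fix $\ep>0$. For large $l$,
\begin{gather*}
\exn\ln\|G_{0,l}\|_\cC\le l(\beta(p)+\ep),\qquad
\exn\ln G_{0,l}(p',p')\ge l(\beta(p)-\ep),\\
\pr\bigl(G_{0,l}(p,p')>0\bigr)>1-\ep .
\end{gather*}
For the last inequality, note that the positivity of an entry depends only on the order of the points $x+u$. A run of bursts leading from $p$ to $p'$ therefore occurs eventually, and all the other bursts have positive diagonal entries.

Fix such an $l$ and group the matrices into blocks of length $l$. For each block, take the maximum of $\ln\|G'_{j,j+l}\|_\cC$ and the minimum of $\ln G'_{j,j+l}(p',p')$ over admissible trains. This gives two i.i.d.\ sequences. By \eqref{mat}, their terms are bounded in absolute value by $\rho$ times the total span length of the block, which is square integrable and does not depend on $\eta$. As $\eta\to0$, their means tend to the two expectations above.

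Now bound the $p$th row sum of $G'_{0,k}$ from above by submultiplicativity. Bound it from below by passing from $p$ to $p'$ in the first block and returning to $p'$ after each later block. The row sum is non-increasing in $k$, so it is enough to treat multiples of $l$. Since $\ep$ is arbitrary, Chebyshev's inequality yields
\begin{equation}\label{lyap}
\max_{\text{admissible trains}}\Bigl|\frac1k\ln\sum_{p''}G'_{0,k}(p,p'')-\beta(p)\Bigr|\to0
\end{equation}
in probability, as $k\to\infty$ and $\eta\to0$ in any manner.

The number $k$ of bursts of $\Pi$ completed by time $s$ satisfies $k/s\to\alpha:=\Lambda e^{-2\Lambda\delta}$. The probability that a pair survives until $s$ lies between the row sums with $k$ and $k+1$ factors. With probability $1-o(1)$, all admissible trains agree within the burst of $\Pi$ containing $0$. The part of it that follows the added spike's own burst contributes one more pair matrix. That matrix has a positive diagonal and does not lead out of $\cC$, so it does not alter the exponent. By \eqref{lyap}, uniformly over admissible trains and in probability,
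\[
-s^{-1}\ln q_s\to\kappa=\min\{-\alpha\beta(p):p\in D(0)\},
\]
where the minimum is also over the two sides and $\min\emptyset:=\infty$. The set $D(0)$ is non-empty when $\{0\}$ is a burst. Taking $\eta=0$ proves the assertions about $\kappa$.

Finally, the atoms with marks in $(\rho-\eta,\rho+\eta]$ contribute at most $2\eta t\ln d$ to $\cH_i$. For each atom with a smaller mark, bound its contribution by the minimum and the maximum over admissible trains. Apply the Mecke formula, writing the time of the atom as $t-v\ln d$ with $0<v<\tau$. Such an atom is inner with probability $1-o(1)$, and its contribution is at most $\ln d$. Bounded convergence gives, uniformly in $i$,
\[
\frac{\cH_i}{\ln^2d}\to\rho\int_0^\tau\exn(1-\kappa v)^+\,dv .
\]
By Theorem~\ref{Thm_sum}, this is the limit of $H(W(t)\,|\,W(0))/(N\ln^2d)$. For large $\tau$ it equals $\frac\rho2\exn\kappa^{-1}$ and is also the limit of $H(W)/(N\ln^2d)$. Since $I(W(0);W(t))=H(W)-H(W(t)\,|\,W(0))$, the theorem is proved.
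\end{proof}

\end{document}
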